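\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Obs}{\mathsf{O}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\idim}{idim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

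\title{Sharp Dimension Bounds for Identification Functions under Symmetry, Covariance and Independence Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On a sufficiently rich convex class of distributions, Osband's principle implies that a strict identification function for a $k$-dimensional functional has at least $k$ components. We determine what remains of this bound on several non-convex classes. Suppose that the covariance matrix of a square-integrable random vector is restricted to a linear space $L$ containing a positive definite matrix. Then the mean requires exactly $\min\{k,r+1\}$ components, where $r$ is the least number of non-positive eigenvalues of a symmetric matrix orthogonal to $L$. Assuming normality does not lower this number. For $k\ge2$, central symmetry thus requires $k$ components and spherical symmetry only two. For marginal functionals that are identifiable on rich convex classes, with independence restrictions given by a graph, the same formula holds with $r$ equal to an inertia bound from spectral graph theory. The lower bounds come from a maximum principle and require only integrability of the identification function.
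\end{abstract}

\noindent\textit{MSC2020 classes:} 62F10; 62H05; 35B50

\section{Introduction and informal statement of main results}

Let $T$ be a statistical functional, for instance a vector of means or quantiles. A strict identification function $V(x,y)$ compares a forecast $x$ with an observation $y$ in such a way that its expectation vanishes precisely when the forecast is correct. Each component of $V$ is one moment condition, to be checked in a backtest \citep{NZ} or solved in estimation \citep{NM}. It is natural to ask how few of them suffice. \citet{DFZ} answer this question for rich convex classes of distributions. However, symmetry, independence and covariance restrictions typically define classes that are not convex. Our main results are a lower bound that does not need convexity, Theorem~\ref{thm:lower}, and the exact number of components under these three kinds of restriction, Theorem~\ref{thm:exact}.

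We use the notation of \citet{DFZ}. Observations lie in $\Obs\subseteq\R^d$ and have a distribution in a class $\F$. The functional $T:\F\twoheadrightarrow\A\subseteq\R^k$ may be set-valued. A function on $\Obs$ is \emph{$\F$-integrable} if it is integrable under every $F\in\F$, and we write $\bar V(x,F)=\int V(x,y)\dd F(y)$.

\begin{definition}[Identification dimension]
A map $V:\A\times\Obs\to\R^\ell$ is a \emph{strict $\F$-identification function} for $T$ if every $V(x,\cdot)$ is $\F$-integrable and
\[
\bar V(x,F)=0\iff x\in T(F),\qquad x\in\A,\ F\in\F.
\]
The least $\ell\ge1$ for which such a map exists is the \emph{identification dimension} $\idim(T,\F)$.
\end{definition}

Shrinking $\F$ cannot increase this number. A strict identification function $V$ with $k$ components satisfies the \emph{richness condition} at $x$ if
\begin{equation}\label{eq:R}\tag{R}
\F\text{ is convex and }\ 0\in\interior\conv\{\bar V(x,F_0),\dots,\bar V(x,F_k)\}\ \text{ for some }F_0,\dots,F_k\in\F;
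\end{equation}
see Assumption (V1) of \citet{FZ}. If \eqref{eq:R} holds on $\interior(\A)\ne\emptyset$, then every other identification function $V'$ satisfies $\bar V'(x,F)=h(x)\bar V(x,F)$ there, for a matrix $h(x)$. This is Osband's principle \citep[Theorem 4]{DFZ}. Remark 6 of that paper deduces that $\idim(T,\F)=k$. Remark 5 shows, by comparing the mean with the median, that the principle fails on the non-convex class of symmetric distributions. The two remarks leave open whether the dimension bound fails along with it, and by how much.

The answer depends on an eigenvalue count. Equip the space $\Sym^k$ of real symmetric $k\times k$ matrices with the inner product $\tr(QB)$. Let $n_{\le0}(Q)$ be the number of non-positive eigenvalues of $Q$, with multiplicity. For a linear subspace $L\subseteq\Sym^k$ put
\[
r(L)=\min\{n_{\le0}(Q)\mid Q\in L^\perp\}.
\]
Suppose that $L$ contains a positive definite matrix, so that it is a linear covariance model in the sense of \citet{Anderson}. On the square-integrable distributions with covariance matrix in $L$, the identification dimension of the mean is
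\begin{equation}\label{eq:main}
\min\{k,\ r(L)+1\}.
\end{equation}
The bound $k$ therefore survives exactly when no matrix in $L^\perp$ has two positive eigenvalues. The value \eqref{eq:main} is unchanged if we restrict the class to its normal members. The same formula, with a suitable $L$, applies to the centre of a square-integrable distribution with a compact symmetry group. It also applies to marginal functionals satisfying \eqref{eq:R} when a graph prescribes which margins are independent.

The closest earlier lower bounds, besides that of \citet{DFZ}, are those of \citet{FK} on elicitation complexity, where convexity of $\F$ is the standing assumption. \citet{CFMW} study the non-convex class of i.i.d.\ samples, and use algebraic geometry to bound the number of observations needed for a scalar report. Our upper bounds under independence share their device of multiplying functions of independent variables. The main work here is the lower bound, which has to exclude every integrable function, even on classes that contain no non-trivial mixture of two members. Its proof combines two classical ideas. One is comparison with a barrier, as in the boundary point lemma of \citet{Hopf}. The other is to examine the second fundamental form at an extremum of a distance function, as in \citet{CK}. To our knowledge, the resulting bound and formula \eqref{eq:main} are new.

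The next two examples show the range of possible behaviour.

\begin{exmp}[Centres of symmetry]\label{ex:sym}
Let $k\ge2$ and let $Y$ be square-integrable and spherically symmetric about $\mu\in\R^k$. With $z=x-y$ and $\delta=x-\mu$, consider
\begin{equation}\label{eq:sph}
V'(x,y)=\begin{pmatrix}z_1\\ |z|^2-kz_1^2\end{pmatrix},
\qquad
\bar V'(x,F)=\begin{pmatrix}\delta_1\\ |\delta|^2-k\delta_1^2\end{pmatrix}.
\end{equation}
The expectation vanishes only at $\delta=0$, so two components identify all $k$ coordinates of $\mu$. Its values at $\delta=e_1,-e_1,e_2$ span a triangle with $0$ in its interior. Hence both $V'$ and $V(x,y)=x-y$ satisfy the interior part of \eqref{eq:R}, each in its own dimension, and only convexity is missing.

For square-integrable distributions, Theorem~\ref{thm:exact} gives the following exact values.
\begin{center}
\begin{tabular}{lc}
\hline
The law of $Y-\mu$ is invariant under & Identification dimension\\
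\hline
$z\mapsto-z$ & $k$\\
multiplication by unit complex numbers on $\mathbb C^{k/2}$, $k$ even & $k/2+1$\\
multiplication by $q$th roots of unity on $\mathbb C^{k/2}$, $k$ even, $q\ge3$ & $k/2+1$\\
all matrices $\diag(\pm I_j,\pm1,\dots,\pm1)$, for a fixed $1\le j<k$ & $j+1$\\
all orthogonal matrices & $2$\\
\hline
\end{tabular}
\end{center}
Every value from $2$ to $k$ occurs. Under central symmetry the dimension bound holds although Osband's principle fails.
\end{exmp}

\begin{exmp}[Independent margins]\label{ex:ind}
Let $Y_1,\dots,Y_N$ be independent, with continuous and strictly increasing distribution functions, and put $V_a=\one\{y_a\le x_a\}-\alpha$. Then
\[
V'=\Big(\sum_a V_a,\ \sum_{a<b}V_aV_b\Big)^\top
\]
strictly identifies the vector of $\alpha$-quantiles, because $(\bar V_1')^2-2\bar V_2'=\sum_a\bar V_a^2$. More generally, take a $q$-dimensional functional satisfying \eqref{eq:R} for each term of an $m$-dependent sequence of length $N\ge m+2$. By Theorem~\ref{thm:exact} and Remark~\ref{rem:inertia}, exactly $q(m+1)+1$ components are needed. For instance, the pairs (quantile, Expected Shortfall) of $N\ge2$ independent portfolios, with margins as above and finite means, require three components. Without independence they require $2N$.
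\end{exmp}

\section{Formal statement of main results}

The lower bound concerns a finite-dimensional family $(F_\theta)_{\theta\in\Theta}$ inside $\F$. Here $\Theta$ is an open neighbourhood of $0$ in $\R^k\times\R^m$, $m\ge0$, and $\theta=(t,\eta)$. The parameter $t$ measures the forecast error and $\eta$ is a nuisance parameter. We write $u_g(\theta)=\int g\dd F_\theta$. The symbol $\nabla$ denotes the gradient in $\theta$, and $\nabla_t^2$ the Hessian in $t$. We make two assumptions on the family.

\begin{ass}\label{ass:smooth}
For every $\F$-integrable $g:\Obs\to\R$, the function $u_g$ is twice continuously differentiable on $\Theta$.
\end{ass}

\begin{ass}\label{ass:flat}
There are $r\in\{0,\dots,k\}$ and $C<\infty$ with the following property. For every $\theta\in\Theta$ and every linear subspace $W\subseteq\R^k$ with $\codim W<r$, there are a positive semidefinite $B\in\Sym^k$ with trace one and range in $W$, and a vector $b\in\R^{k+m}$ with $|b|\le C$, such that
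\begin{equation}\label{eq:pde}
\tr\big(B\,\nabla_t^2u_g(\theta)\big)=b^\top\nabla u_g(\theta)
\qquad\text{for all $\F$-integrable }g:\Obs\to\R.
\end{equation}
\end{ass}

Assumption~\ref{ass:smooth} asks for smoothness of the family and allows $g$ to be discontinuous. Assumption~\ref{ass:flat} replaces convexity. It says that some average of the second derivatives of $F_\theta$ along directions in $W$ is tangent to the family. A family of mixtures that is affine in $t$ satisfies it with $r=k$ and $b=0$. No continuity of $B$ or $b$ in $(\theta,W)$ is required.

\begin{theorem}\label{thm:lower}
Let $(F_\theta)_{\theta\in\Theta}\subseteq\F$ satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:flat}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $g:\Obs\to\R^\ell$ be $\F$-integrable, with $u_g(t,\eta)=0$ if and only if $t=0$. If $\ell\le r$, then the Jacobian of $u_g$ with respect to $t$ has rank $k$ at $\theta=0$. In all cases, $\ell\ge\min\{k,r+1\}$.
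\item Let $T$ be a functional and $x$ a forecast such that $x\in T(F_{(t,\eta)})$ if and only if $t=0$. Then every strict $\F$-identification function for $T$ has at least $\min\{k,r+1\}$ components.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (ii) is part (i) for $g=V(x,\cdot)$. The last assertion of (i) follows from the first, since rank $k$ forces $\ell\ge k$. Write $u=u_g$ and let $J(\theta)\in\R^{\ell\times k}$ be its Jacobian in $t$. Suppose that $\ell\le r$ and that $J(0)e=0$ for a unit vector $e$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|u(se,0)|=O(s^2),\qquad s\to0.
\end{equation}

Choose $\rho\in(0,1)$ such that $\frac34\rho^{-1/2}>\frac52C$ and the closed ball $K=\{|\theta|\le\rho\}$ lies in $\Theta$. Define the barrier
\[
\varphi(t,\eta)=|t|^{3/2}-|\eta|^2 .
\]
At points of $K$ with $t\ne0$ it is smooth and satisfies
\begin{equation}\label{eq:barrier}
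|\nabla\varphi|\le\tfrac52,\qquad
\nabla_t^2\varphi=\tfrac32|t|^{-1/2}\Big(I-\frac{tt^\top}{2|t|^2}\Big)\succeq\tfrac34\rho^{-1/2}I .
\end{equation}
The compact set $\partial K\cap\{\varphi\ge0\}$ contains no point with $t=0$, so $|u|$ has a minimum $\kappa>0$ on it. Since $\varphi\le1$ on $K$, the function
\[
\Phi=|u|-\kappa\varphi
\]
is non-negative on all of $\partial K$. By \eqref{eq:taylor}, $\Phi(se,0)<0$ for small $s>0$. Hence $\Phi$ attains a negative minimum over $K$ at an interior point $\theta^*=(t^*,\eta^*)$. There $\varphi(\theta^*)>0$, so $t^*\ne0$ and therefore $u(\theta^*)\ne0$. In particular, $\Phi$ is twice continuously differentiable near $\theta^*$.

Put
\[
n=\frac{u(\theta^*)}{|u(\theta^*)|},\qquad P=I_\ell-nn^\top,\qquad J=J(\theta^*),\qquad W=\ker(PJ).
\]
As $P$ has rank $\ell-1$, we have $\codim W\le\ell-1<r$. Take $B$ and $b$ from Assumption~\ref{ass:flat} for $(\theta^*,W)$, and set
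\[
\Lambda f=\tr\big(B\,\nabla_t^2f(\theta^*)\big)-b^\top\nabla f(\theta^*).
\]
By \eqref{eq:pde}, $\Lambda u_j=0$ for each component $u_j$ of $u$. At $\theta^*$ the chain rule gives
\[
\nabla|u|=\sum_jn_j\nabla u_j,\qquad
\nabla_t^2|u|=\sum_jn_j\nabla_t^2u_j+\frac{J^\top PJ}{|u|}.
\]
The range of $B$ lies in $W$, so $PJB=0$ and hence $\Lambda|u|=0$. With \eqref{eq:barrier} we obtain
\[
\Lambda\Phi=-\kappa\Lambda\varphi\le-\kappa\big(\tfrac34\rho^{-1/2}-\tfrac52C\big)<0 .
\]
But at an interior minimum $\nabla\Phi=0$ and $\nabla_t^2\Phi\succeq0$, which gives $\Lambda\Phi\ge0$. This is a contradiction.
\end{proof}

A standard separation argument connects Assumption~\ref{ass:flat} with the number $r(L)$.

\begin{lemma}\label{lem:sep}
For any linear subspace $L\subseteq\Sym^k$, the number $r(L)$ is the least codimension of a subspace $W\subseteq\R^k$ that contains the range of no non-zero positive semidefinite matrix in $L$.
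\end{lemma}

\begin{proof}
Let $Q\in L^\perp$ attain $r(L)$, and let $W$ be the sum of its eigenspaces with positive eigenvalues. Then $\codim W=r(L)$. A non-zero $B\succeq0$ with range in $W$ has $\tr(QB)>0$, so $B\notin L$.

Conversely, let $W$ have the stated property. Since $r(L)\le k$, we may assume $W\ne\{0\}$. The matrices $B\succeq0$ with trace one and range in $W$ form a compact convex set disjoint from $L$. Strict separation yields $Q\in L^\perp$ with $\tr(QB)>0$ on this set. Taking $B=ww^\top$ for unit vectors $w\in W$ shows that $Q$ is positive definite on $W$. Hence $r(L)\le n_{\le0}(Q)\le\codim W$.
\end{proof}

We now describe the three kinds of classes. For a subspace $L\subseteq\Sym^k$, let $\F^2(L)$ consist of the square-integrable distributions on $\R^k$ with covariance matrix in $L$. Let $\mathcal N(L)$ be the subclass of non-degenerate normal distributions.

For a compact group $G$ of orthogonal $k\times k$ matrices with no common non-zero fixed vector, let $\F_G$ consist of the laws of $\mu+Z$, where $\mu\in\R^k$ and $Z$ is square-integrable with a $G$-invariant law. Since $\E Z$ is fixed by $G$, the centre $\mu$ is the mean. Let $\gamma(G)$ be the least number of vectors whose $G$-orbits together span $\R^k$.

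Finally, for $a=1,\dots,N$, let $T_a:\F_a\twoheadrightarrow\A_a\subseteq\R^{k_a}$ be a functional of the law of $Y_a$. Put $k=\sum_ak_a$, and let $T=T_1\times\dots\times T_N$ act on the margins of $Y=(Y_1,\dots,Y_N)$. For a simple graph $H$ on $\{1,\dots,N\}$, let $\F_H^{\mathrm{pair}}$ consist of the joint laws with margins in $\F_1,\dots,\F_N$ under which $Y_a$ and $Y_b$ are independent for each edge $ab$. Let $\F_H$ be the subclass under which $(Y_a)_{a\in S}$ and $(Y_b)_{b\in S'}$ are independent whenever every vertex of $S$ is adjacent to every vertex of $S'$. Split $\{1,\dots,k\}$ into blocks of sizes $k_1,\dots,k_N$. Let $H^*$ be the graph in which two coordinates are adjacent if their blocks are adjacent in $H$; for scalar functionals, $H^*=H$. Put
\[
L_H=\{B\in\Sym^k\mid B_{ij}=0\text{ for all edges $ij$ of }H^*\},\qquad \iota(H^*)=r(L_H).
\]
The space $L_H^\perp$ consists of the weighted adjacency matrices of $H^*$. Thus $\iota(H^*)$ is the \emph{inertia bound} of \citet{Cvetkovic}, optimised over real edge weights.

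\begin{theorem}\label{thm:exact}
The following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $L$ contains a positive definite matrix and $\mathcal N(L)\subseteq\F\subseteq\F^2(L)$, then
\[
\idim(\mathrm{mean},\F)=\min\{k,\ r(L)+1\}.
\]
\item If $G$ is a compact orthogonal group with no non-zero fixed vector, then
\[
\idim(\mathrm{centre},\F_G)=\min\{k,\ \gamma(G)+1\}.
\]
\item Suppose that each $T_a$ has a strict $\F_a$-identification function $V_a$ with $k_a$ components that satisfies \eqref{eq:R} at some $x_a\in\A_a$. If $\F_H\subseteq\F\subseteq\F_H^{\mathrm{pair}}$, then
\[
\idim(T,\F)=\min\{k,\ \iota(H^*)+1\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bounds in (i) and (iii).}
In (i) let $V(x,y)=x-y$. In (iii) let $V$ be obtained by stacking $V_1,\dots,V_N$, and put $L=L_H$. In both cases $V$ is strict and has $k$ components. Choose $Q\in L^\perp$ with $n_{\le0}(Q)=r(L)$. Then $V^\top QV$ is $\F$-integrable and
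\begin{equation}\label{eq:quad}
\int V(x,y)^\top QV(x,y)\dd F(y)=\bar V(x,F)^\top Q\,\bar V(x,F).
\end{equation}
In (i), the two sides differ by $\tr(Q\Sigma)=0$, where $\Sigma\in L$ is the covariance matrix of $F$. In (iii), each term with $Q_{ij}\ne0$ is a product of two independent integrable variables.

Let the rows of $A\in\R^{r(L)\times k}$ be orthonormal eigenvectors of $Q$ for its non-positive eigenvalues, and put
\begin{equation}\label{eq:compress}
V'=\begin{pmatrix}AV\\ V^\top QV\end{pmatrix}.
\end{equation}
As $Q$ is positive definite on $\ker A$, equation \eqref{eq:quad} shows that $\bar V'=0$ if and only if $\bar V=0$. So $V'$ is strict, with $r(L)+1$ components.

\medskip\noindent\emph{Lower bound in (i).}
Fix $x\in\R^k$ and a positive definite $\Sigma_0\in L$. Identify $L$ isometrically with $\R^m$ and let
\[
F_{(t,\eta)}=\mathrm N(x+t,\Sigma_0+\eta),\qquad
|t|<1,\quad \eta\in L,\quad -\tfrac12\Sigma_0\prec\eta\prec\tfrac12\Sigma_0 .
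\]
The mean equals $x$ exactly when $t=0$. The densities $p_\theta$ and their first and second derivatives in $\theta$ are bounded, uniformly in $\theta$, by a multiple of the density of $\mathrm N(x,2\Sigma_0)\in\F$. Dominated convergence gives Assumption~\ref{ass:smooth} and permits differentiation under the integral. Normal densities satisfy the heat equation
\begin{equation}\label{eq:heat}
\tr\big(B\,\nabla_t^2p_{(t,\eta)}\big)=2\,\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\,p_{(t,\eta+sB)},\qquad B\in L .
\end{equation}
Indeed, on the Fourier side both operations multiply the characteristic function at $\xi$ by $-\xi^\top B\xi$. If $\codim W<r(L)$, then Lemma~\ref{lem:sep} provides a positive semidefinite $B\in L$ with trace one and range in $W$. By \eqref{eq:heat}, equation \eqref{eq:pde} holds with $b=(0,2B)$, and $|b|\le2\tr B=2$. Hence Theorem~\ref{thm:lower} applies with $r=r(L)$.

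\medskip\noindent\emph{Lower bound in (iii).}
Fix $a$, and let $F_{a,0},\dots,F_{a,k_a}$ be the distributions in \eqref{eq:R}. Let $\lambda_j(t_a)$ be the barycentric coordinates of $t_a\in\R^{k_a}$ in the simplex with vertices $\bar V_a(x_a,F_{a,j})$. They are affine in $t_a$ and positive near $0$. Put
\[
\nu_a=\sum_j\lambda_j(0)F_{a,j},\qquad
f_a=\sum_j\frac{\mathrm dF_{a,j}}{\mathrm d\nu_a}\,\nabla\lambda_j ,
\]
using versions of the densities bounded by $1/\lambda_j(0)$. Then $f_a$ is bounded, and $\int f_a\dd\nu_a=\sum_j\nabla\lambda_j=0$. For small $t_a$, the distribution
\begin{equation}\label{eq:margin}
(1+t_a^\top f_a)\,\nu_a=\sum_j\lambda_j(t_a)F_{a,j}
\end{equation}
belongs to $\F_a$, and $V_a(x_a,\cdot)$ has expectation $t_a$ under it.

For small $t=(t_1,\dots,t_N)\in\R^k$, let $F_t$ have the following density with respect to $\nu_1\otimes\dots\otimes\nu_N$:
\[
p_t(y)=\sum_{D\text{ clique of }H}\ \prod_{a\in D}t_a^\top f_a(y_a).
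\]
The sum includes the singletons and the empty clique, which contributes $1$. Since the $f_a$ are bounded, $p_t>0$ for small $t$. Integrating out $y_a$ deletes the cliques containing $a$. Thus $F_t$ is a probability distribution, and the density of $(Y_a)_{a\in S}$ is the same sum over the cliques contained in $S$. In particular, the margins are given by \eqref{eq:margin}. If every vertex of $S$ is adjacent to every vertex of $S'$, then the cliques in $S\cup S'$ are exactly the unions of a clique in $S$ and a clique in $S'$. The density on $S\cup S'$ then factorises. Hence $F_t\in\F_H$, and $(x_1,\dots,x_N)\in T(F_t)$ exactly when $t=0$.

An $\F$-integrable $g$ is integrable under $F_0=\nu_1\otimes\dots\otimes\nu_N$. So $u_g$ is a polynomial in $t$, which gives Assumption~\ref{ass:smooth}. Each of its monomials is a product of distinct coordinates that are pairwise adjacent in $H^*$. Therefore $\nabla_t^2u_g(t)\in L_H^\perp$ for all $t$. By Lemma~\ref{lem:sep}, Assumption~\ref{ass:flat} holds with $r=r(L_H)$ and $b=0$, and Theorem~\ref{thm:lower} applies.

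\medskip\noindent\emph{Part (ii).}
Let $L$ be the space of symmetric matrices commuting with $G$. It contains $I$, and $\mathcal N(L)\subseteq\F_G\subseteq\F^2(L)$. The range of a matrix in $L$ is $G$-invariant, and the orthogonal projection onto any invariant subspace lies in $L$. So $W$ has the property in Lemma~\ref{lem:sep} if and only if it contains no non-zero invariant subspace. Taking orthogonal complements, this says that $W^\perp$ lies in no proper invariant subspace, that is, the orbits of a basis of $W^\perp$ span $\R^k$. Hence $r(L)=\gamma(G)$, and (i) applies.
\end{proof}

The sharpness of Theorem~\ref{thm:lower} extends beyond these classes. Locally, it gives the exact answer at generic points of every regular parametric model on a finite observation domain.

\begin{proposition}\label{prop:generic}
Let $\Obs$ be finite and $U\subseteq\R^k$ open. Let $s\mapsto p_s$, $s\in U$, be a twice continuously differentiable family of probability vectors with $\partial_1p_s,\dots,\partial_kp_s$ linearly independent for all $s$. Put
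\[
L_s=\Big\{B\in\Sym^k\ \Big|\ \sum_{i,j}B_{ij}\partial_i\partial_jp_s\in\operatorname{span}\{\partial_1p_s,\dots,\partial_kp_s\}\Big\}.
\]
For all $s_0$ in an open dense subset of $U$, the least $\ell$ such that $s_0$ is an isolated zero of $u_g(s)=\sum_yg(y)p_s(y)$ for some $g:\Obs\to\R^\ell$ equals $\min\{k,r(L_{s_0})+1\}$.
\end{proposition}

\begin{proof}
Let $E_s\subseteq\R^{\Obs}$ be the orthogonal complement of the span of the $\partial_ip_s$. It consists of the scalar $g$ with $\nabla u_g(s)=0$, and
\[
L_s^\perp=\{\nabla^2u_g(s)\mid g\in E_s\}.
\]
The orthogonal projection onto $E_s$ is continuous in $s$, and positive eigenvalues persist under small perturbations. Hence $r(L_s)\le r(L_{s_0})$ for $s$ near $s_0$. Every non-empty open subset of $U$ contains a point minimising $r(L_s)$ over that subset, and $r(L_s)$ is constant near such a point. So $r(L_s)$ is locally constant on an open dense set.

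Let $s_0$ lie in this set, and put $r=r(L_{s_0})$ and $t=s-s_0$. By Lemma~\ref{lem:sep}, Assumption~\ref{ass:flat} holds for small $t$. The vectors $b$ are bounded there, by continuity and the linear independence of the $\partial_ip_{s_0}$. Theorem~\ref{thm:lower}(i) gives the lower bound.

For the upper bound, linear independence lets us prescribe $\nabla u_g(s_0)$ freely, and subtracting a constant from $g$ makes $u_g(s_0)=0$. We can thus arrange $u_g=t+O(|t|^2)$ with $k$ components, and then $s_0$ is an isolated zero. With $r+1$ components, and with $Q\in L_{s_0}^\perp$ and $A$ chosen as in \eqref{eq:compress}, we can arrange
\[
u_g=\big(At+O(|t|^2),\ t^\top Qt+o(|t|^2)\big).
\]
If this map had zeros $t_n\to0$ with $t_n\ne0$, a limit point $e$ of $t_n/|t_n|$ would satisfy $Ae=0$ and $e^\top Qe=0$. This is impossible, since $Q$ is positive definite on $\ker A$.
\end{proof}

\begin{rem}
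A first-order form of Osband's principle holds on the class of all non-degenerate normal distributions, where $r=k$. By Theorem~\ref{thm:lower}(i), every strict identification function for the mean with $k$ components satisfies
\[
\bar V\big(x,\mathrm N(\mu,\Sigma)\big)=h(x,\Sigma)(x-\mu)+O(|x-\mu|^2)\quad\text{as }\mu\to x,\qquad \det h(x,\Sigma)\ne0 .
\]
The components $\one\{y_i\le x_i\}-1/2$ show that $h$ can depend on $\Sigma$.

The lower bound $k$ on this class extends to any functional of the form $T(\mathrm N(\mu,\Sigma))=\mu+c(\Sigma)$ with $c$ twice continuously differentiable. Use the family $\mathrm N(x+t-c(\Sigma),\Sigma)$ with $\Sigma=\Sigma_0+\eta$. Then \eqref{eq:pde} holds with $b=(2c'(\Sigma)[B],2B)$. The pair $(\mathrm{VaR},\mathrm{CoVaR})$ of \citet{FH} has this form, by translation equivariance and the implicit function theorem. It therefore has no scalar strict identification function even on the bivariate normal distributions. This strengthens the example in Remark 6 of \citet{DFZ}, which uses all distributions with a positive density.
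\end{rem}

\begin{rem}
For $G=\{\pm I\}$, the lower bound in Theorem~\ref{thm:exact}(ii) also follows from the Borsuk--Ulam theorem. Symmetric two-point laws force $z\mapsto V(x,x+z)$ to be odd, so $t\mapsto\bar V(x,\mathrm N(x+t,I))$ is continuous, odd and non-zero on the unit sphere.

Our upper bound for general $G$ uses second moments. Under spherical symmetry with $k\ge3$ they can be dropped, because \eqref{eq:sph} has a bounded counterpart. With $z=x-y$ and $\Psi(z)=(1+|z|^2)^{1/2}$, put
\[
V''(x,y)=\begin{pmatrix}z_1/\Psi(z)\\ (|z|^2-kz_1^2)/\Psi(z)^3\end{pmatrix}
=\begin{pmatrix}\partial_1\Psi(z)\\ (k\partial_1^2-\Delta)\Psi(z)\end{pmatrix}.
\]
Direct differentiation gives
\[
\Delta\Psi=\frac{k-1}{\Psi}+\frac1{\Psi^3}>0,\qquad
\Delta^2\Psi=-\frac{(k-1)(k-3)}{\Psi^3}-\frac{6(k-3)}{\Psi^5}-\frac{15}{\Psi^7}<0 .
\]
Let $Y=\mu+Z$ with $Z$ uniform on a sphere about $0$, possibly of radius zero. The function $f(\delta)=\E\Psi(\delta-Z)$ is smooth and radial, with $\Delta f>0>\Delta^2f$. Regard radial functions as functions of $s=|\delta|$ and write $\mathcal D=s^{-1}\,\mathrm d/\mathrm ds$. The divergence theorem and differentiation give
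\[
\mathcal Df(s)=\int_0^1(\Delta f)(\tau s)\,\tau^{k-1}\dd\tau>0,\qquad
\mathcal D^2f(s)=\int_0^1(\mathcal D\Delta f)(\tau s)\,\tau^{k+1}\dd\tau<0,
\]
where the second sign follows by applying the first identity to $\Delta f$. For $\delta=x-\mu$, the expectation of $V''$ is
\[
\big(\delta_1\,\mathcal Df,\ (k\delta_1^2-|\delta|^2)\,\mathcal D^2f\big)^\top .
\]
It vanishes at $\delta=0$. Its first component has the sign of $\delta_1$, and its second is positive if $\delta_1=0$ and $\delta\ne0$. These properties persist when we mix over the radius. So $V''$ is strict on all spherically symmetric distributions, and the identification dimension there is again two.
\end{rem}

\begin{rem}\label{rem:inertia}
The inertia bound of a graph lies between its independence number and the least number of cliques covering its vertices; see \citet[Theorem 1.2 and Section 4]{KW}. In the $m$-dependent case of Example~\ref{ex:ind}, $H$ joins $a$ and $b$ when $|a-b|>m$. Any $m+1$ consecutive blocks form an independent set of size $q(m+1)$ in $H^*$. The $i$th coordinates of the blocks in one residue class modulo $m+1$ form a clique, and these $q(m+1)$ cliques cover $H^*$. Hence $\iota(H^*)=q(m+1)$.

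In general, applying the convex bound to a set of margins with unrestricted dependence yields only the independence number of $H^*$, and this can be far too small. For infinitely many $N$ there is a graph on $N$ vertices with independence number at most $4N^{3/4}$ and inertia bound at least $N/4$ \citep[Theorem 1.6]{KW}. For such a graph and scalar functionals, Theorem~\ref{thm:exact}(iii) shows that more than $N/4$ components are needed.
\end{rem}

\begin{rem}
Evaluating \eqref{eq:main} from rational equations for $L$ is NP-hard. Given rational vectors $v_1,\dots,v_n$ and an integer $M\ge1$, it is NP-complete to decide whether some $w$ has $w^\top v_i>0$ for at least $M$ indices \citep{JP}. Put $k=2n+1$, and let $L^\perp$ consist of the matrices
\[
\diag\Big(w^\top v_1,\,w^\top v_1,\,\dots,\,w^\top v_n,\,w^\top v_n,\,-2\sum_iw^\top v_i\Big).
\]
They have trace zero, so $I\in L$. The required $w$ exists if and only if one of these matrices has at least $2M$ positive eigenvalues. By Theorem~\ref{thm:exact}(i), this is equivalent to $\idim(\mathrm{mean},\mathcal N(L))\le k-2M+1$.
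\end{rem}

\begin{rem}
Our results concern strictness, and saving components has a cost in sensitivity. If $\ell<k$, the Jacobian in Theorem~\ref{thm:lower} has a kernel, so some forecast errors of size $s$ change the expectation by only $O(s^2)$. The construction \eqref{eq:compress} attains this best possible order. Indeed, $|Av|^2+|v^\top Qv|$ is homogeneous of degree two and positive for $v\ne0$. Hence there is a constant $c>0$ with $|\bar V'|\ge c\,|\bar V|^2$ whenever $|\bar V|\le1$.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem[Anderson(1973)]{Anderson}
Anderson, T.~W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Annals of Statistics}, 1:135--141.

\bibitem[Casalaina-Martin et~al.(2017)]{CFMW}
Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. In \emph{Proceedings of the Conference on Learning Theory}. arXiv:1706.01394.

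\bibitem[Chern and Kuiper(1952)]{CK}
Chern, S.-S. and Kuiper, N.~H. (1952). Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. \emph{Annals of Mathematics}, 56:422--430.

\bibitem[Cvetkovi\'c(1971)]{Cvetkovic}
Cvetkovi\'c, D.~M. (1971). Graphs and their spectra. \emph{Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.}, 354:1--50.

\bibitem[Dimitriadis et~al.(2022)]{DFZ}
Dimitriadis, T., Fissler, T., and Ziegel, J. (2022). Osband's principle for identification functions. arXiv:2208.07685.

\bibitem[Fissler and Hoga(2024)]{FH}
Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. \emph{Journal of Business \& Economic Statistics}, 42:485--498.

\bibitem[Fissler and Ziegel(2016)]{FZ}
Fissler, T. and Ziegel, J.~F. (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44:1680--1707.

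\bibitem[Frongillo and Kash(2021)]{FK}
Frongillo, R. and Kash, I.~A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108:857--879.

\bibitem[Hopf(1952)]{Hopf}
Hopf, E. (1952). A remark on linear elliptic differential equations of second order. \emph{Proceedings of the American Mathematical Society}, 3:791--793.

\bibitem[Johnson and Preparata(1978)]{JP}
Johnson, D.~S. and Preparata, F.~P. (1978). The densest hemisphere problem. \emph{Theoretical Computer Science}, 6:93--107.

\bibitem[Kwan and Wigderson(2023)]{KW}
Kwan, M. and Wigderson, Y. (2023). The inertia bound is far from tight. arXiv:2312.04925.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[Nolde and Ziegel(2017)]{NZ}
Nolde, N. and Ziegel, J.~F. (2017). Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics}, 11:1833--1874.

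\end{thebibliography}

\end{document}
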